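\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hA}{\hat{\mathcal{A}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\IV}{\mathcal{I}_V}
\newcommand{\IQ}{\mathcal{I}_Q}
\DeclareMathOperator{\diag}{diag}

\title{Weighted Preconditioners for Saddle Point Problems in Phase Separation\\
with Bounds Independent of the Truncated Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonsmooth Newton methods for the semi-implicit, piecewise linear discretization of the
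Cahn-Hilliard equation with obstacle potential produce saddle point systems that are truncated on
an active set. Kumar proved the condition number bound $\sqrt2$ for a block diagonal preconditioner
in the untruncated case, and asked whether the inf-sup constant survives truncation. We show that
it does not, and that the condition number can grow at least like $1/h$. We then restore uniformity
by weighting the mass matrices with the solution of a scalar elliptic problem. Suppose that the
mass matrix is lumped and that the stiffness matrix has no positive off-diagonal entry. Then the
preconditioned spectrum lies in $[-1,-\frac12]\cup[\frac12,1]$ for every nonempty inactive set,
mesh size, time step and interface width. No positive definite block diagonal preconditioner whose
first block has the finite element sparsity pattern achieves a uniform condition number below $2$.
Under the same assumptions, and with at least one truncated node, we give a Schur complement
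approximation with eigenvalues in $[\frac12,2]$. For nonsingular multicomponent systems with
constant isotropic mobility, a matrix valued weight gives the bound $6$ for any number of phases.
With the consistent mass matrix, or on general shape regular meshes, this last bound is replaced by
a constant that depends only on the dimension and the shape regularity.
\end{abstract}

\noindent\textbf{\textit{Subject Classification:}} 65F08, 65N22, 35J86

\section{Introduction}

Phase separation in a deeply quenched binary alloy is described by the Cahn-Hilliard equation with
obstacle potential \cite{BE91}. The order parameter is confined to $[-1,1]$, and after a short time
it lies on one of the two bounds outside a thin and often intricate interfacial region. Each step
of the semi-implicit scheme of \cite{BE92} is a set valued saddle point problem, which can be
solved by the globally convergent nonsmooth Newton method of Gr\"aser and Kornhuber \cite{GK09}.
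That method freezes the order parameter at the active nodes, where a bound is attained, and
computes a descent direction from a linear system. After the simplifications in
Section~\ref{sec:ch}, the matrix of this system is
\begin{equation}\label{eq:intro}
 \begin{pmatrix} E^TKE & E^TM\\ ME & -\eta K\end{pmatrix}.
\end{equation}
Here $K$ and $M$ are the stiffness and mass matrices, $\eta$ is the product of the time step and
the interface parameter, and $E$ extends vectors on the inactive nodes by zero. The first unknown
lives on a truncated domain and the second on the whole domain. The truncated domain changes with
each Newton step, and nothing can be assumed about its shape.

Kumar \cite{Kumar17} studied three preconditioners for such systems; see also \cite{Kumar16}. Up to
rank one terms, the first one is $\diag(K+\eta^{-1/2}M,\ \eta K+\eta^{1/2}M)$, which comes from the
norms of Zulehner \cite{Zul11}. Without truncation, the moduli of the preconditioned eigenvalues
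lie in $[1/\sqrt2,1]$ \cite[Theorem 5.1]{Kumar17}. The other two use the Schur complement
approximation of Pearson and Wathen \cite{PW12}, which Bosch, Stoll and Benner \cite{BSB14,BS15}
had adapted to regularized Cahn-Hilliard problems. For the truncated system,
\cite[Lemma 5.2]{Kumar17} bounds the two outermost eigenvalues. Since the matrix is indefinite,
this leaves the eigenvalues nearest to zero, and hence the condition number, uncontrolled. The
missing inf-sup inequality is left as a conjecture in \cite[Section 4.4]{Kumar17}, and the
truncated Schur complement and multicomponent models are left for future work. For related systems
in constrained optimal control, Schur complement approximations that incorporate the active set are
analyzed in \cite{PST15}, and \cite{HH26} proves bounds that are uniform in the mesh and the
iterate but depend on the control cost. We are not aware of an earlier sparse preconditioner for
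\eqref{eq:intro} with a bound that is uniform in the mesh size, in $\eta$ and in the active set
together.

We give such preconditioners here. We first disprove the conjecture for the discrete problem
(Theorem~\ref{th:counter}), so a different norm is needed. Suppose that $M$ is lumped and that $K$
has no positive off-diagonal entry. Let $\phi$ vanish on the active nodes and solve the discrete
form of $-\eta^{1/2}\Delta\phi=1-\phi^3$ on the others, and put $\Phi=\diag(\phi)$. Our main result
(Theorem~\ref{th:bd}) is that
\begin{equation}\label{eq:introprec}
 \begin{pmatrix} E^TKE+\eta^{-1/2}M\Phi^{-1} & \\ & \eta K+\eta^{1/2}M\Phi\end{pmatrix},
\end{equation}
with $M\Phi^{-1}$ taken on the inactive nodes, preconditions \eqref{eq:intro} with condition number
at most $2$ for every nonempty inactive set. Without truncation $\phi=\one$, and
\eqref{eq:introprec} is the unweighted preconditioner above. A weight obtained from one linear
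solve already gives the bound $2.8$ (Theorem~\ref{th:newton}). The constant $2$ is optimal among
positive definite block diagonal preconditioners whose first block has the finite element sparsity
pattern (Theorem~\ref{th:sharp}). Under the same assumptions on $K$ and $M$, and with at least one
active node, we obtain uniform bounds for weighted versions of the two Schur complement
preconditioners (Theorems~\ref{th:schur} and~\ref{th:bdsc}). A separate argument, with larger
constants, covers nonsingular multicomponent systems, consistent mass matrices and all shape
regular meshes (Theorem~\ref{th:multi}).

The weights are variants of the landscape function of Filoche and Mayboroda \cite{FM12}, and the
scalar proofs use the classical ground state identity, as does the landscape theory of
$M$-matrices in \cite{FMT21}. The pairing of a weight in one block with its inverse in the other is
familiar from augmentation preconditioners \cite{GS06}. The multicomponent proof uses a discrete
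inequality of Kato type \cite{Kato72}.

Section~\ref{sec:not} fixes the notation and Section~\ref{sec:ch} derives the linear system.
Section~\ref{sec:norms} contains an eigenvalue criterion, the counterexample and the construction
of the weights. The three preconditioners for binary alloys are analyzed in
Section~\ref{sec:precon}, and Section~\ref{sec:multi} treats several components and general meshes.

\section{Notations}\label{sec:not}

We abbreviate symmetric positive definite and semidefinite by SPD and SPSD, and write $X\preceq Y$
if $Y-X$ is SPSD. For an SPSD matrix $X$ we put $\|v\|_X^2=v^TXv$. The identity matrix is $Id$, the
unit vectors are $e_i$, and $\one$ is the vector of ones. Products, powers and inequalities of
vectors in $\R^n$ are understood entrywise. If $\cA$ is symmetric and nonsingular and $\cB$ is SPD,
then $\lambda(\cB^{-1}\cA)$ is the spectrum and
\[
 \kappa(\cB^{-1}\cA)=\frac{\max|\lambda(\cB^{-1}\cA)|}{\min|\lambda(\cB^{-1}\cA)|}.
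\]
The numerator and denominator are the maximum and minimum of $\|\cA x\|_{\cB^{-1}}/\|x\|_{\cB}$. In
particular, the denominator is the inf-sup constant of $\cA$ in the norm of $\cB$, and the
following is immediate.

\begin{fact}[{\bf Equivalent preconditioners}]\label{fact:equiv}
If $c_1\cB\preceq\tilde\cB\preceq c_2\cB$ with $c_1>0$, then
$\kappa(\tilde\cB^{-1}\cA)\le (c_2/c_1)\,\kappa(\cB^{-1}\cA)$.
\end{fact}

\section{Cahn-Hilliard Problem and the Truncated System}\label{sec:ch}

\subsection{The model and its discretization}

Let $\Omega\subset\R^d$ be a bounded, connected, polyhedral Lipschitz domain, and let $\epsilon>0$.
The order parameter $u$ and the chemical potential $w$ satisfy
\[
 \partial_tu=\Delta w,\qquad w\in-\epsilon\Delta u-u+\partial I_{[-1,1]}(u),
\]
with homogeneous Neumann conditions, where $I_{[-1,1]}$ is the indicator functional. We use Euler
steps of length $\tau$ in which only the term $-u$ is explicit, and continuous piecewise linear
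elements on a conforming simplicial mesh with hat functions $\chi_1,\dots,\chi_n$. Put
\[
 K_{ij}=\int_\Omega\nabla\chi_i\cdot\nabla\chi_j,\qquad m_i=\int_\Omega\chi_i,\qquad
 \bar K=K+mm^T,\qquad \eta=\epsilon\tau .
\]
The mass matrix is either consistent, $M_{ij}=\int_\Omega\chi_i\chi_j$, or lumped, $M=\diag(m)$. In
both cases $M\one=m$. The kernel of $K$ is spanned by $\one$.

In examples, the \emph{uniform mesh} divides $(0,1)^2$ into squares of side $h$, which are cut by
parallel diagonals. At an interior node, $m_i=h^2$ and $K$ is the five point stencil with
$K_{ii}=4$.

\subsection{The truncated linear system}

Let $J\subset\{1,\dots,n\}$ be the set of inactive nodes and $E:\R^J\to\R^n$ the extension by zero.
We assume $J\neq\emptyset$, as the system is otherwise singular. We identify $u\in\R^J$ with $Eu$,
and diagonal matrices acting on $\R^J$ are understood to be restricted to $J$. After scaling and
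deletion of the trivial active rows, the Newton system of \cite{GK09}, \cite[Section 4.2]{Kumar17}
is
\begin{equation}\label{eq:newtonsys}
 \begin{pmatrix} E^T\bar KE & E^TM\\ ME&-\eta K\end{pmatrix}
 \begin{pmatrix}u\\ w\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix}.
\end{equation}
Multiplying the second row by $\one^T$ gives $m^TEu=\one^Tg$. Hence the solution does not change if
$\bar K$ is replaced by $K$ and $f$ by $f-(\one^Tg)E^Tm$. This yields the matrix \eqref{eq:intro},
with no need for a Sherman-Woodbury correction. Multiplying its second block row and column by
$\eta^{-1/2}$, we arrive at
\begin{equation}\label{eq:system}
 \hA=\begin{pmatrix}A&B^T\\ B&-K\end{pmatrix},\qquad A=E^T(K+Z)E,\qquad B=\eta^{-1/2}ME,
\end{equation}
with $Z=0$. We allow any diagonal $Z=\diag(Z_i)\succeq0$. This includes the Newton systems in which
the convex part of a logarithmic potential, or a Moreau-Yosida penalty, is integrated by nodal
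quadrature. We also write
\[
 D=\diag(D_i)=\eta^{-1/2}\diag(m).
\]
Sections~\ref{sec:weights} and~\ref{sec:precon} use the following assumption.
\begin{quote}
{\bf (M)}\quad $M$ is lumped, so that $B=DE$, and $k_{ij}:=-K_{ij}\ge0$ for $i\ne j$.
\end{quote}
The sign condition holds on every mesh without obtuse dihedral angles, for instance on the uniform
mesh.

\section{Choice of Norms on Truncated Domains}\label{sec:norms}

\subsection{The eigenvalues nearest to zero}

The following Schur complement argument is a version of the two conditions of Zulehner
\cite[Theorem 2.6]{Zul11} in which no constants are lost.

\begin{lemma}[{\bf Criterion for a spectral gap}]\label{lem:gap}
Let $\cA=\left(\begin{smallmatrix}A&B^T\\ B&-C\end{smallmatrix}\right)$ with any SPSD matrices $A$
and $C$, and let $\cB=\diag(\IV,\IQ)$ be SPD. For $r>0$ put
\[
 F_V(r)=A-r\IV+B^T(C+r\IQ)^{-1}B,\qquad F_Q(r)=C-r\IQ+B(A+r\IV)^{-1}B^T .
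\]
Let $s,t>0$. Then $\cB^{-1}\cA$ has no eigenvalue in $(-s,t)$ if and only if $F_V(t)\succeq0$ and
$F_Q(s)\succeq0$.
\end{lemma}

\begin{proof}
The matrices $F_V(r)$ and $-F_Q(r)$ are Schur complements of $\cA-r\cB$ and $\cA+r\cB$. So $F_V(r)$
is singular exactly when $r$ is an eigenvalue, and $F_Q(r)$ exactly when $-r$ is one. If
$(u,w)\in\ker\cA$, testing with $(u,-w)$ gives $\|u\|_A^2+\|w\|_C^2=0$. Hence
\[
 \ker\cA=(\ker A\cap\ker B)\times(\ker C\cap\ker B^T).
\]
Assume the two inequalities. For $0<r<t$, the matrix $F_V(r)\succeq F_V(t)+(t-r)\IV$ is SPD, and
likewise $F_Q(r)$ for $0<r<s$. For $(u,w)\in\ker\cA$ we have $0\le u^TF_V(t)u=-t\|u\|_{\IV}^2$, so
$u=0$, and in the same way $w=0$.

Conversely, let $(-s,t)$ contain no eigenvalue. Then $\ker\cA=\{0\}$, so $A+B^T(C+\IQ)^{-1}B$ is
SPD, and therefore $F_V(r)$ is SPD for small $r$. Being continuous and nonsingular on $(0,t)$, it
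stays SPD there, and $F_V(t)\succeq0$. The argument for $F_Q$ is the same.
\end{proof}

\subsection{The unweighted norms are not uniform}

The truncated matrix and the block diagonal preconditioners of \cite[Section 5.1]{Kumar17} have the
form
\begin{equation}\label{eq:old}
 \cA_0=\begin{pmatrix}E^T\bar KE&E^TM\\ ME&-\eta\bar K\end{pmatrix},\qquad
 \cB_0=\begin{pmatrix}E^T(\bar K+\eta^{-1/2}M)E&\\ &\eta\bar K+\eta^{1/2}M'\end{pmatrix}.
\end{equation}
We allow $M'=M$, which is the restriction of the untruncated norm, and, for lumped $M$, the
truncated mass matrix $M'=EE^TM$. The conjecture in \cite[Section 4.4]{Kumar17} is that truncation
does not decrease the inf-sup constant. This would give
$\min|\lambda(\cB_0^{-1}\cA_0)|\ge1/\sqrt2$.

\begin{theorem}[{\bf Loss of the inf-sup constant under truncation}]\label{th:counter}
On the uniform mesh, let $1/\ell$ and $\ell/h\ge2$ be positive integers. Let the active nodes be
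those on the lines $x_1\in\ell\mathbb Z$, and let $\eta=\ell^2/\pi^2$. Then
\[
 \min|\lambda(\cB_0^{-1}\cA_0)|\le\frac{4\ell}{\pi},\qquad
 \kappa(\cB_0^{-1}\cA_0)\ge\frac{\pi}{5\ell}.
\]
The same holds if any of the matrices $\bar K$ in \eqref{eq:old} is replaced by $K$. For $\ell=2h$,
the condition number is at least $\pi/(10h)$.
\end{theorem}

\begin{proof}
The finite element function $u_h$ with coefficients $u\in\R^J$ vanishes on the active lines.
Friedrichs' inequality on strips of width $\ell$ gives
$|m^Tu|\le\|u_h\|_{L^2}\le(\ell/\pi)\|u\|_K$, that is,
\[
 m^TE(E^TKE)^{-1}E^Tm\le\ell^2/\pi^2=\eta.
\]
The active nodes carry the mass $h/\ell\le\frac12$, so $\one^TM'\one\ge\frac12$. Also
$\one^T\bar K\one=1$. The matrix $\cA_0$ is nonsingular by the description of the kernel in the
proof of Lemma~\ref{lem:gap}. For $s=\min|\lambda|$, that lemma gives
\[
 0\le\one^TF_Q(s)\one\le\eta-\tfrac12s\eta^{1/2}+\eta ,
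\]
so $s\le4\eta^{1/2}=4\ell/\pi$. For an interior node $i\in J$, the Rayleigh quotient at $(e_i,0)$
is at least $4/(4+h^4+\pi h^2/\ell)\ge4/5$. This bounds the largest eigenvalue from below.
\end{proof}

The estimate persists as $h\to0$ with $\ell$ fixed. On strips that are thin compared with
$\eta^{1/4}$, the coupling controls a smooth $w$ only with the weight $\ell^2$, whereas $\cB_0$
gives it the weight $\eta^{1/2}$. The weights constructed next measure the local thickness of the
inactive set on this scale.

\subsection{Properties of the $(1,1)$ block and the weights}\label{sec:weights}

Assume (M). For $y\in\R^J$, extended by zero, we have
\begin{equation}\label{eq:A}
 (Ay)_i=\sum_{j\ne i}k_{ij}(y_i-y_j)+Z_iy_i\quad(i\in J),\qquad \|y\|_K\le\|y\|_A ,
\end{equation}
and $\|w\|_K^2=\sum_{i<j}k_{ij}(w_i-w_j)^2$ for $w\in\R^n$. The sum of $A$ and a positive diagonal
matrix is a strictly diagonally dominant $M$-matrix, so its inverse is entrywise nonnegative.

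\begin{lemma}[{\bf The weights}]\label{lem:weights}
Assume {\rm(M)}. The equations
\begin{equation}\label{eq:weights}
 A\psi=D(\one-\psi),\qquad A\phi=D(\one-\phi^3)
\end{equation}
have unique solutions $\psi,\phi\in\R^J$, and $0<\psi_i\le1$, $0<\phi_i\le1$ for $i\in J$.
\end{lemma}

\begin{proof}
For $p\in\{1,3\}$, the equation $Ay=D(\one-y^p)$ characterizes the minimizer of the strictly convex
and coercive function $\frac12\|y\|_A^2+\sum_{i\in J}D_i\big(y_i^{p+1}/(p+1)-y_i\big)$. If the
smallest entry $y_i$, $i\in J$, were nonpositive, \eqref{eq:A} would give
$(Ay)_i\le0<D_i(1-y_i^p)$. So $y>0$ on $J$. At the largest entry we have $(Ay)_i\ge0$, which gives
$y_i\le1$.
\end{proof}

Both weights are zero on the active nodes. We put $\Psi=\diag(\psi)$ and $\Phi=\diag(\phi)$. The
vector $\psi$ is the landscape function of $D^{-1}A+Id$. The next identity is classical; compare
\cite{FMT21}.

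\begin{lemma}[{\bf Ground state identity}]\label{lem:gs}
For $y\in\R^J$ and $z\in\R^n$,
\[
 \|yz\|_A^2=\cE_y(z)+\sum_{i\in J}y_i(Ay)_iz_i^2,\qquad\text{where}\quad
 \cE_y(z)=\sum_{i<j}k_{ij}y_iy_j(z_i-z_j)^2 .
\]
If {\rm(M)} holds and $0\le y\le\one$, then $0\le\cE_{y^2}(z)\le\cE_y(z)\le\|z\|_K^2$.
\end{lemma}

\begin{proof}
Multiply $(y_iz_i-y_jz_j)^2=y_iy_j(z_i-z_j)^2+(y_i-y_j)(y_iz_i^2-y_jz_j^2)$ by $k_{ij}$, sum over
$i<j$, add $\sum_iZ_iy_i^2z_i^2$, and use \eqref{eq:A}. The inequalities hold term by term.
\end{proof}

\section{Preconditioners for the Truncated Linear System}\label{sec:precon}

\subsection{Weighted Block Diagonal Preconditioner (BD)}

In the scaling of \eqref{eq:system}, the preconditioner \eqref{eq:introprec} is
\begin{equation}\label{eq:bd}
 \cB_{\tt bd}=\begin{pmatrix}\IV&\\&\IQ\end{pmatrix},\qquad \IV=A+D\Phi^{-1},\qquad \IQ=K+D\Phi .
\end{equation}
Both blocks are SPD, since $\phi>0$ on $J\ne\emptyset$.

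\begin{theorem}[{\bf Eigenvalue bound for $\cB_{\tt bd}^{-1}\hA$}]\label{th:bd}
Assume {\rm(M)}. For every nonempty $J$, every $\eta>0$ and every diagonal $Z\succeq0$,
\[
 \lambda(\cB_{\tt bd}^{-1}\hA)\subset\Big[-1,-\frac12\Big]\cup\Big[\frac12,1\Big].
\]
\end{theorem}

\begin{proof}
For $x=(u,w)$ we have $2|u_iw_i|\le\phi_i^{-1}u_i^2+\phi_iw_i^2$ on $J$. Hence
$|x^T\hA x|\le x^T\cB_{\tt bd}x$, and all eigenvalues lie in $[-1,1]$. By Lemma~\ref{lem:gap}, it
remains to show that
\begin{align*}
 2F_Q(\tfrac12)&=K-D\Phi+4B(3A+D\Phi^{-1})^{-1}B^T,\\
 2F_V(\tfrac12)&=A-D\Phi^{-1}+4B^T(3K+D\Phi)^{-1}B
\end{align*}
are SPSD. In both cases we use the inequality
\begin{equation}\label{eq:young}
 4a^TX^{-1}a\ge2a^Tb-\tfrac14b^TXb\qquad(X\text{ SPD}).
\end{equation}

Let $w\in\R^n$, and choose $u=\phi w\in\R^J$. By Lemma~\ref{lem:gs} and \eqref{eq:weights},
\[
 \|u\|_A^2\le\|w\|_K^2+\sum_iD_i\phi_i(1-\phi_i^3)w_i^2\le\|w\|_K^2+\|w\|_{D\Phi}^2 .
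\]
Moreover, $w^TBu=\|u\|_{D\Phi^{-1}}^2=\|w\|_{D\Phi}^2$. So \eqref{eq:young} with $a=B^Tw$ and $b=u$
gives
\[
 2w^TF_Q(\tfrac12)w\ge\|w\|_K^2+\big(-1+2-\tfrac14\big)\|w\|_{D\Phi}^2-\tfrac34\|u\|_A^2
 \ge\tfrac14\|w\|_K^2\ge0 .
\]

Now let $u\in\R^J$ be arbitrary. Write $u=\phi z$ with $z\in\R^J$, and choose $w=\phi^2z$. By
Lemma~\ref{lem:gs} and \eqref{eq:weights},
\begin{equation}\label{eq:defect}
 u^T(A-D\Phi^{-1})u=\cE_\phi(z)-\sum_iD_i\phi_i^4z_i^2 .
\end{equation}
From \eqref{eq:A}, $Z_i\ge0$ and $\phi_i^2-\phi_j^2\le2\phi_i(\phi_i-\phi_j)$ we get
$(A\phi^2)_i\le2\phi_i(A\phi)_i$ for $i\in J$. Lemma~\ref{lem:gs} with $y=\phi^2$ therefore gives
\begin{equation}\label{eq:wK}
 \|w\|_K^2\le\|w\|_A^2\le\cE_\phi(z)+2\sum_iD_i\phi_i^3(1-\phi_i^3)z_i^2 .
\end{equation}
We also have $w^TBu=\sum_iD_i\phi_i^3z_i^2$ and $\|w\|_{D\Phi}^2=\sum_iD_i\phi_i^5z_i^2$. Apply
\eqref{eq:young} with $a=Bu$ and $b=w$, and insert \eqref{eq:defect} and \eqref{eq:wK}:
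\begin{align*}
 2u^TF_V(\tfrac12)u
 &\ge\tfrac14\cE_\phi(z)+\sum_iD_i\phi_i^3z_i^2
   \Big(-\phi_i+2-\tfrac32(1-\phi_i^3)-\tfrac14\phi_i^2\Big)\\
 &=\tfrac14\cE_\phi(z)+\tfrac14\sum_iD_i\phi_i^3z_i^2\,q(\phi_i),
\end{align*}
where $q(x)=6x^3-x^2-4x+2$. The right hand side is nonnegative, because
$4q(x)=(2x-1)^2(6x+5)+3-2x>0$ on $[0,1]$.
\end{proof}

\begin{corollary}[{\bf Condition number estimate for $\cB_{\tt bd}^{-1}\hA$}]\label{cor:bd}
Under the assumptions of Theorem~\ref{th:bd}, $\kappa(\cB_{\tt bd}^{-1}\hA)\le2$. In $2k$ steps,
preconditioned MINRES reduces the $\cB_{\tt bd}^{-1}$-norm of the residual to at most
$2\cdot3^{-k}$ times its initial value.
\end{corollary}

\begin{proof}
The first claim is immediate. For the second, use as residual polynomial the normalized Chebyshev
polynomial of degree $k$ for the interval $[\frac14,1]$, evaluated at $\lambda^2$.
\end{proof}

The equation for $\phi$ is nonlinear, but it can be replaced by a fixed number of linear solves.
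Define vectors in $\R^J$ by
\begin{equation}\label{eq:newton}
 \phi^{(0)}=\tfrac75\psi,\qquad
 \big(A+3D\Phi_k^2\big)\phi^{(k+1)}=D\big(\one+2(\phi^{(k)})^3\big),\qquad
 \Phi_k=\diag(\phi^{(k)}).
\end{equation}
This is Newton's method, and $\phi^{(k)}$ costs $k+1$ scalar elliptic solves.

\begin{theorem}[{\bf Weights from linear solves}]\label{th:newton}
Under the assumptions of Theorem~\ref{th:bd}, let $\delta_k=(2/5)^{2^k}$. Then
$\phi\le\phi^{(k)}\le(1+\delta_k)\phi$, and
\[
 \cB_k=\diag\big(A+(1+\delta_k)D\Phi_k^{-1},\ K+D\Phi_k\big)
 \qquad\text{satisfies}\qquad \kappa(\cB_k^{-1}\hA)\le2(1+\delta_k).
\]
Thus one, two and three linear solves give the bounds $2.8$, $2.32$ and $2.06$.
\end{theorem}

\begin{proof}
We have $(A+D)\psi=D\one$ and $(A+D)\phi=D(\one+\phi-\phi^3)$. On $[0,1]$,
$1\le1+x-x^3\le1+2/(3\sqrt3)<7/5$. Since $(A+D)^{-1}$ is nonnegative, $\psi\le\phi\le\frac75\psi$,
which gives the enclosure for $k=0$. Suppose that it holds for $x=\phi^{(k)}$, and put
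$X=A+3D\Phi_k^2$. Then
\[
 X\phi=D(\one-\phi^3+3x^2\phi)\ge3Dx^2\phi,\qquad
 X(\phi^{(k+1)}-\phi)=D(x-\phi)^2(2x+\phi).
\]
Since $0\le(x-\phi)^2(2x+\phi)\le3\delta_k^2\phi^2x\le3\delta_k^2x^2\phi$ and $X^{-1}$ is
nonnegative, we obtain $0\le\phi^{(k+1)}-\phi\le\delta_k^2\phi$. This completes the induction. The
enclosure gives $\cB_{\tt bd}\preceq\cB_k\preceq(1+\delta_k)\cB_{\tt bd}$, and
Fact~\ref{fact:equiv} applies.
\end{proof}

\begin{remark}[{\bf $M$-matrix property and inexact solves}]
The blocks of $\cB_{\tt bd}$ and $\cB_k$, the matrix $A+D$, and the matrices in \eqref{eq:newton}
are symmetric diagonally dominant $M$-matrices with the sparsity of $K$. They are natural
candidates for algebraic multigrid, and they belong to the class for which \cite{ST14} gives nearly
linear time solvers. If the two blocks of the preconditioner are replaced by SPD approximations
with equivalence constants $c_1$ and $c_2$, the bounds above are multiplied by $c_2/c_1$.
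\end{remark}

The condition number $2$ is also what one obtains from the exact, dense Schur complement after
rescaling the blocks; see \cite{PKV23}. We now show that the untruncated constant $\sqrt2$ cannot
be recovered with a first block of finite element sparsity, whatever the second block is.

\begin{theorem}[{\bf Optimality of the constant $2$}]\label{th:sharp}
On the uniform mesh, with lumped mass matrix and $Z=0$, let $J=\{i,j\}$ consist of two interior
nodes that share no element. Let $\cB=\diag(\IV,\IQ)$ be any SPD matrix with $(\IV)_{ij}=0$. Then
\[
 \kappa(\cB^{-1}\hA)\ge2-h^3/\eta .
\]
\end{theorem}

\begin{proof}
Put $\theta=h^3/(4\eta)$ and $\delta=h^2\eta^{-1/2}$. We may assume $\theta\le\frac14$ and
$\kappa<2$. We have $A=4\,Id$, $B=\delta\,(e_i,e_j)$ and $\IV=4\diag(p_1,p_2)$, where $\cB$ is
scaled so that $\min|\lambda|=1$. By Lemma~\ref{lem:gap}, $F_V(1)$ and $F_Q(1)$ are SPSD.

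The two nodes are joined by a path of at most $2/h$ interior edges of weight one, so
$(w_i-w_j)^2\le(2/h)\|w\|_K^2$ for all $w$. Hence $(e_i-e_j)^T(K+\IQ)^{-1}(e_i-e_j)\le2/h$. Testing
$F_V(1)$ with $(1,-1)$ gives $4(p_1+p_2)\le8+2\delta^2/h$, that is,
\begin{equation}\label{eq:psum}
 p_1+p_2\le2+2\theta .
\end{equation}
Let $\kappa<\Lambda<2$. Then $\Lambda\cB-\hA$ is SPD, so $\Lambda p_k>1$. Testing its Schur
complement, and then $F_Q(1)$, with $\one$, we find
\[
 \frac{\delta^2}{4}\sum_{k=1}^2\frac1{\Lambda p_k-1}\le\Lambda\,\one^T\IQ\one
 \le\frac{\delta^2}{4}\sum_{k=1}^2\frac{\Lambda}{1+p_k}.
\]
For $p>\frac12$, the product $(2p-1)(1+p)$ is positive and increasing, and equals $2$ at $p=1$. So
\[
 \frac1{2p-1}-\frac2{1+p}=\frac{3(1-p)}{(2p-1)(1+p)}\ge\frac32(1-p).
\]
Together with $1/(\Lambda p_k-1)\ge1/(2p_k-1)$ and \eqref{eq:psum}, this yields
\[
 0\ge\sum_{k=1}^2\Big(\frac32(1-p_k)+\frac{2-\Lambda}{1+p_k}\Big)
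 \ge-3\theta+\frac{4(2-\Lambda)}{4+2\theta}.
\]
Hence $2-\Lambda\le3\theta(1+\theta/2)\le4\theta$, and we let $\Lambda$ decrease to $\kappa$.
\end{proof}

\subsection{Block Triangular Schur Complement Preconditioner (BTDSC)}

In this subsection and the next, $A$ is assumed to be nonsingular. This is the case as soon as one
node is active. The negative Schur complement $S=K+BA^{-1}B^T$ is then SPD, because $B^T\one\ne0$.
We approximate it with the linear weight $\psi$:
\begin{equation}\label{eq:spre}
 S_{\tt pre}=XY^{-1}X,\qquad X=K+D\Psi,\qquad Y=K+D\Psi(Id-\Psi).
\end{equation}
The matrix $Y$ is SPD, since $\psi=\one$ on $J$ would imply $A\psi=0$. Applying $S_{\tt pre}^{-1}$
takes two solves with $X$ and one product with $Y$. For $\Psi=Id$, formula \eqref{eq:spre} formally
becomes the approximation of \cite{PW12} that is used in \cite{Kumar17}.

\begin{theorem}[{\bf Eigenvalue bound for the truncated Schur complement}]\label{th:schur}
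Under the assumptions of Theorem~\ref{th:bd}, if $A$ is nonsingular, then
$\lambda(S_{\tt pre}^{-1}S)\subset[\frac12,2]$.
\end{theorem}

\begin{proof}
For $g\in\R^n$,
\begin{equation}\label{eq:min}
 g^TS^{-1}g=\min\big\{\|u\|_A^2+\|y\|_K^2:\ u\in\R^J,\ y\in\R^n,\ Bu+Ky=g\big\}.
\end{equation}
Indeed, for $x=S^{-1}g$ and any admissible pair, the Cauchy-Schwarz inequality gives
$\|x\|_S^2=u^TB^Tx+y^TKx\le(\|u\|_A^2+\|y\|_K^2)^{1/2}\|x\|_S$, and equality holds for
$(u,y)=(A^{-1}B^Tx,x)$.

Put $w=X^{-1}g$, so that $g^TS_{\tt pre}^{-1}g=\|w\|_Y^2$. The pair $(\psi w,w)$ is admissible.
Lemma~\ref{lem:gs} and \eqref{eq:weights} give $\|\psi w\|_A^2\le\|w\|_Y^2$, and clearly
$\|w\|_K^2\le\|w\|_Y^2$. Hence $S^{-1}\preceq2S_{\tt pre}^{-1}$.

For the opposite bound, let $(u,y)$ be admissible and write $u=\psi z$. The constraint reads
$K(w-y)+D\Psi(w-z)=0$. Multiply it by $2(w-u)^T$ and use the identities
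\begin{align*}
 2(w-u)^TK(w-y)&=\|w-u-y\|_K^2+\|w\|_K^2-\|u\|_K^2-\|y\|_K^2,\\
 2(w_i-\psi_iz_i)(w_i-z_i)&=(1+\psi_i)(w_i-z_i)^2+(1-\psi_i)(w_i^2-z_i^2).
\end{align*}
Dropping the first, nonnegative term on each right hand side, we obtain
\[
 \|w\|_Y^2\le\|y\|_K^2+\|u\|_K^2+\sum_iD_i\psi_i(1-\psi_i)z_i^2 .
\]
Each of the last two terms is at most $\|u\|_A^2$, by \eqref{eq:A} and Lemma~\ref{lem:gs}
respectively. Now \eqref{eq:min} gives $S_{\tt pre}^{-1}\preceq2S^{-1}$.
\end{proof}

\begin{corollary}[{\bf Eigenvalues of $\cB_{\tt btdsc}^{-1}\hA$}]
Under the assumptions of Theorem~\ref{th:schur}, the preconditioner
$\cB_{\tt btdsc}=\left(\begin{smallmatrix}A&0\\ B&-S_{\tt pre}\end{smallmatrix}\right)$ satisfies
$\lambda(\cB_{\tt btdsc}^{-1}\hA)\subset[\frac12,2]$.
\end{corollary}

\begin{proof}
The preconditioned matrix is block upper triangular with diagonal blocks $Id$ and
$S_{\tt pre}^{-1}S$.
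\end{proof}

\begin{remark}[{\bf The unweighted approximation}]
In \cite[Section 5.2]{Kumar17} it is asked whether the untruncated bounds, in particular the lower
bound $\frac12$, pass to the truncated matrices $\hat S$ and $\hat S_{\tt pre}$ defined there. They
do not. Take the uniform mesh, lumped mass and a single inactive interior node $i$, and put
$x=h^2\eta^{-1/2}$. These matrices are then
\[
 \hat S=\eta\big(\bar K+\tfrac{x^2}4e_ie_i^T\big),\qquad
 \hat S_{\tt pre}=\eta\big(\bar K+xe_ie_i^T\big)\big(Id+\tfrac x4e_ie_i^T\big).
\]
They differ in one column only, so $\det\hat S/\det\hat S_{\tt pre}$ is an eigenvalue of
$\hat S_{\tt pre}^{-1}\hat S$. With $\rho=(\bar K^{-1})_{ii}\ge1/(\one^T\bar K\one)=1$, it equals
$(1+\rho x^2/4)/\big((1+\rho x)(1+x/4)\big)$. If $\eta$ is chosen so that $x=2/\sqrt\rho$, this is
$2/\big(2+2\sqrt\rho+1/(2\sqrt\rho)\big)\le4/9$.
\end{remark}

\subsection{Block Diagonal Schur Complement Preconditioner (BDSC)}

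\begin{theorem}[{\bf Eigenvalue bound for $\cB_{\tt bdsc}^{-1}\hA$}]\label{th:bdsc}
Under the assumptions of Theorem~\ref{th:schur}, $\cB_{\tt bdsc}=\diag(A,S_{\tt pre})$ satisfies
\[
 \lambda(\cB_{\tt bdsc}^{-1}\hA)\subset\Big[-2,\frac{1-\sqrt3}2\Big]\cup[1,2],\qquad
 \kappa(\cB_{\tt bdsc}^{-1}\hA)\le2+2\sqrt3 .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{th:schur}, $2S_{\tt pre}\pm K\succeq BA^{-1}B^T$. Hence $2\cB_{\tt bdsc}\mp\hA$ is
SPSD, and $|\lambda|\le2$. In Lemma~\ref{lem:gap}, $F_V(1)=B^T(K+S_{\tt pre})^{-1}B\succeq0$. Using
$S_{\tt pre}\preceq2S$, we also have $F_Q(s)\succeq\big(\frac1{1+s}-2s\big)S$, and the factor
vanishes for $s=(\sqrt3-1)/2$.
\end{proof}

\section{Multicomponent Systems and General Meshes}\label{sec:multi}

\subsection{The setting}

With $N$ phases the order parameter takes values in the Gibbs simplex; see \cite{GKS15} for the
nonsmooth Newton method in this case. Corrections lie in $H=\{v\in\R^N:\sum_kv_k=0\}$. At node $i$
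they are confined to the subspace $W_i$ of vectors that vanish in the phases absent at that node.

More generally, let $H$ be any finite dimensional Euclidean space with norm $|\cdot|$, and let
$W_1,\dots,W_n$ be any subspaces with
\begin{equation}\label{eq:span}
 W_1+\dots+W_n=H .
\end{equation}
Let $E$ be the inclusion of $W_1\times\dots\times W_n$ into $H^n$. Scalar $n\times n$ matrices act
on $H^n$ componentwise, and $Z=\diag(Z_i)$ has arbitrary SPSD blocks $Z_i$ on $H$. We consider
\begin{equation}\label{eq:multi}
 \hA=\begin{pmatrix}A&B^T\\ B&-C\end{pmatrix},\qquad A=E^T(K+Z)E,\qquad B=\eta^{-1/2}ME,\qquad
 K\preceq C\preceq\beta K .
\end{equation}
A constant isotropic mobility gives $C=K$ and $\beta=1$. For a uniformly positive definite
mobility, $\beta$ is the ratio of its upper and lower bounds, the lower bound being absorbed into
$\eta$. Condition \eqref{eq:span} is necessary for $\hA$ to be nonsingular, since a constant $w$
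orthogonal to all $W_i$ gives the null vector $(0,w)$. The binary case is $H=\R$.

In place of (M), we compare $K$ with a graph Laplacian $L$, that is, a symmetric $n\times n$ matrix
with $L\one=0$ and no positive off-diagonal entry. With $\Theta=\diag(m)^{-1}M$, we require
\begin{equation}\label{eq:G}
 L\preceq K\preceq\gamma L,\qquad \Theta^TL\Theta\preceq K,\qquad
 \mu\diag(m)\preceq M\preceq\diag(m)
\end{equation}
for some $\gamma\ge1$ and $0<\mu\le1$. We call the mesh shape regular with constant $\varrho$ if
$\varrho$ bounds the aspect ratios of the elements and the ratios of the diameters of elements that
touch.

\begin{lemma}[{\bf Admissible meshes}]\label{lem:mesh}
Under {\rm(M)}, \eqref{eq:G} holds with $L=K$ and $\gamma=\mu=1$. On a shape regular mesh, with
either mass matrix, it holds with $\mu=1/(d+2)$ and $\gamma=\gamma(d,\varrho)$.
\end{lemma}

\begin{proof}
Under (M) we have $\Theta=Id$, and the claim is clear. In general, the consistent and lumped mass
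matrices of an element $T$ are $|T|(Id+\one\one^T)/((d+1)(d+2))$ and $|T|\,Id/(d+1)$, which gives
$\mu$. With $h_T$ the diameter of $T$, define a graph Laplacian by
\[
 \|w\|_{L_0}^2=\sum_T|T|h_T^{-2}\sum_{\text{edges }\{i,j\}\text{ of }T}(w_i-w_j)^2 .
\]
Transformation to the reference element gives $c_1L_0\preceq K\preceq c_2L_0$. If $i$ and $j$ are
vertices of $T$, then $(\Theta w)_i$ and $(\Theta w)_j$ are convex combinations of values of $w$ at
vertices of the elements touching $T$. Any two such vertices are joined by at most three edges of
these elements. So $((\Theta w)_i-(\Theta w)_j)^2$ is at most three times the sum of $(w_k-w_l)^2$
over those edges. The elements touching $T$ are bounded in number and have comparable weights
$|T|h_T^{-2}$. Summation gives $\Theta^TL_0\Theta\preceq c_3L_0$. The constants $c_1,c_2,c_3$
depend only on $d$ and $\varrho$, and we take $L=c_1L_0/\max\{1,c_3\}$.
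\end{proof}

\subsection{A matrix valued weight}

The subspaces $W_i$ couple the components, so the entrywise positivity used in
Section~\ref{sec:precon} is no longer available. We replace it by an averaging argument. Put
\[
 P=E^T(L+Z+2D)E,\qquad G=EP^{-1}E^TD,\qquad \Pi=2(L+2D)^{-1}D .
\]
Here $G$ acts on $H^n$, whereas $\Pi$ is a scalar $n\times n$ matrix. Since $L+2D$ is an
$M$-matrix and $L\one=0$,
\begin{equation}\label{eq:Pi}
 \Pi_{ij}\ge0,\qquad \sum_j\Pi_{ij}=1,\qquad D_i\Pi_{ij}=D_j\Pi_{ji}.
\end{equation}
For $v\in H$, let $\bar v=(v,\dots,v)\in H^n$. We define symmetric maps $\Xi_i$ on $H$ by
\begin{equation}\label{eq:Xi}
 v\cdot\Xi_iv=\sum_j\Pi_{ij}\,v\cdot(G\bar v)_j\quad(v\in H),\qquad \Xi=\diag(\Xi_i).
\end{equation}
If $r=\dim H$, computing $\Xi$ takes $r$ solves with $P$ and $r(r+1)/2$ scalar solves with $L+2D$.
The next lemma compares the dense SPSD matrix $DG$ with the block diagonal matrix $D\Xi$. Its
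constants do not involve $r$.

\begin{lemma}[{\bf Localization of the truncated resolvent}]\label{lem:loc}
We have $0\preceq\Xi_i\preceq\frac12Id$ for all $i$, and
\[
 \big|\,\|f\|_{DG}-\|f\|_{D\Xi}\,\big|\le\|f\|_L\qquad\text{for all }f\in H^n .
\]
\end{lemma}

\begin{proof}
Let $u=Gf$ and $\sigma_i=|u_i|^2$. Since $u_i\in W_i$, we may test the $i$th row of the equation
for $u$ with $u_i$. Using $u_i\cdot(u_i-u_j)\ge\frac12(\sigma_i-\sigma_j)$, we get
\begin{equation}\label{eq:kato}
 D_i\,f_i\cdot u_i=u_i\cdot(Lu)_i+u_i\cdot Z_iu_i+2D_i\sigma_i
 \ge\tfrac12(L\sigma)_i+2D_i\sigma_i .
\end{equation}
The right hand side is the $i$th entry of $\frac12(L+2D)\sigma+D\sigma$. Applying the nonnegative
matrix $2(L+2D)^{-1}$ gives
\[
 \nu_i(f)^2:=\sum_j\Pi_{ij}\,f_j\cdot(Gf)_j\ \ge\ \sigma_i+(\Pi\sigma)_i\ \ge\ (\Pi\sigma)_i\ \ge\ 0 .
\]
Thus $\nu_i^2$ is a nonnegative quadratic form, and $\nu_i$ is a seminorm on $H^n$. By the
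Cauchy-Schwarz inequality, $\nu_i(f)^2\le(\sum_j\Pi_{ij}|f_j|^2)^{1/2}(\Pi\sigma)_i^{1/2}$. The
last factor is at most $\nu_i(f)$, and therefore
\begin{equation}\label{eq:local}
 \nu_i(f)^2\le\sum_j\Pi_{ij}|f_j|^2 .
\end{equation}

By definition, $v\cdot\Xi_iv=\nu_i(\bar v)^2\ge0$. For $f=\bar v$, at a node $i$ where $\sigma$ is
largest we have $(L\sigma)_i\ge0$, and \eqref{eq:kato} gives $|u_i|\le|v|/2$. The same bound then
holds at all nodes, and \eqref{eq:Xi} gives $\Xi_i\preceq\frac12Id$ for every $i$.

Now let $f$ be arbitrary, and let $\bar f_i\in H^n$ be the constant vector with value $f_i$. By
\eqref{eq:Pi} and \eqref{eq:Xi},
\[
 \sum_iD_i\,\nu_i(f)^2=\|f\|_{DG}^2,\qquad \sum_iD_i\,\nu_i(\bar f_i)^2=\|f\|_{D\Xi}^2 .
\]
The triangle inequality for the weighted Euclidean norm and for each $\nu_i$, followed by
\eqref{eq:local} and \eqref{eq:Pi}, yields
\[
 \big(\|f\|_{DG}-\|f\|_{D\Xi}\big)^2\le\sum_iD_i\,\nu_i(f-\bar f_i)^2
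 \le\sum_{i,j}D_i\Pi_{ij}|f_j-f_i|^2=2f^T(D-D\Pi)f .
\]
In a $D$-orthonormal eigenbasis of $Ly=xDy$, the form $2(D-D\Pi)$ is diagonal with entries
$2x/(x+2)\le x$. Hence $2(D-D\Pi)\preceq L$.
\end{proof}

\subsection{Multicomponent Block Diagonal Preconditioner (MBD)}

We define
\begin{equation}\label{eq:mbd}
 \cB_{\tt mbd}=\diag(\IV,\IQ),\qquad \IV=A+2E^TDE,\qquad \IQ=C+\Theta^TD\Xi\Theta .
\end{equation}
For lumped mass, $\Theta=Id$ and only nodal blocks are added to $A$ and $C$. For consistent mass,
the term added to $C$ couples nodes that are at most two edges apart.

\begin{theorem}[{\bf Eigenvalue bound for $\cB_{\tt mbd}^{-1}\hA$}]\label{th:multi}
Let $\hA$ be given by \eqref{eq:multi}, and assume \eqref{eq:span} and \eqref{eq:G}. Then
$\cB_{\tt mbd}$ is SPD and
\[
 \lambda(\cB_{\tt mbd}^{-1}\hA)\subset\Big[-2,-\frac1{3\gamma}\Big]\cup\Big[\frac{\mu}{2\beta},2\Big].
\]
\end{theorem}

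\begin{proof}
For $w\in H^n$ put
\[
 a=\|B^Tw\|_{\IV^{-1}},\qquad b=\|\Theta w\|_{D\Xi},\qquad c=\|w\|_C ,
\]
so that $\|w\|_{\IQ}^2=b^2+c^2$. We have $B^Tw=E^TD\Theta w$ and $P\preceq\IV\preceq\gamma P$,
hence $a\le\|\Theta w\|_{DG}\le\sqrt\gamma\,a$. Moreover, $\|\Theta w\|_L\le\|w\|_K\le c$.
Lemma~\ref{lem:loc} with $f=\Theta w$ gives
\begin{equation}\label{eq:abc}
 a\le b+c,\qquad b\le\sqrt\gamma\,a+c .
\end{equation}
If $b=c=0$, then $w$ is constant and $B^Tw=0$. Its value is then orthogonal to every $W_i$, so
$w=0$ by \eqref{eq:span}. Thus $\cB_{\tt mbd}$ is SPD.

\emph{Outer bounds.} Let $x=(u,w)$ and $p=\|u\|_{\IV}$. We have $0\preceq A\preceq\IV$ and
$|w^TBu|\le ap$, and \eqref{eq:abc} gives $a^2\le2b^2+2c^2$. Therefore
\begin{align*}
 x^T(2\cB_{\tt mbd}-\hA)x&\ge p^2-2ap+2b^2+3c^2\ge2b^2+3c^2-a^2\ge0,\\
 x^T(2\cB_{\tt mbd}+\hA)x&\ge2p^2-2ap+2b^2+c^2\ge2b^2+c^2-\tfrac12a^2\ge0 .
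\end{align*}
So all eigenvalues lie in $[-2,2]$. It remains to check the two conditions of Lemma~\ref{lem:gap}.

\emph{Negative eigenvalues.} Let $s=1/(3\gamma)\le\frac13$. Since $A+s\IV\preceq\frac43\IV$, and
$b^2\le2\gamma(a^2+c^2)$ by \eqref{eq:abc},
\[
 w^TF_Q(s)w\ge(1-s)c^2-sb^2+\tfrac34a^2\ge\tfrac23c^2-\tfrac23(a^2+c^2)+\tfrac34a^2\ge0 .
\]

\emph{Positive eigenvalues.} Let $t=\mu/(2\beta)\le\frac12$ and $\tilde M=\eta^{-1/2}M=D\Theta$, so
that $\mu D\preceq\tilde M\preceq D$. By Lemma~\ref{lem:loc},
$\Theta^TD\Xi\Theta\preceq\frac12\tilde MD^{-1}\tilde M\preceq\frac12\tilde M$. Consequently,
\[
 C+t\IQ\preceq\tfrac32\beta K+\tfrac14\tilde M,\qquad
 A-t\IV=(1-t)A-2tE^TDE\succeq E^T\big(\tfrac12K-\beta^{-1}\tilde M\big)E,
\]
and
\[
 F_V(t)\succeq E^T\Big[\tfrac12K-\beta^{-1}\tilde M
 +\tilde M\big(\tfrac32\beta K+\tfrac14\tilde M\big)^{-1}\tilde M\Big]E .
\]
In an $\tilde M$-orthonormal eigenbasis of $\beta Ky=\xi\tilde My$, where $\xi\ge0$, the form in
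brackets is diagonal. As $\beta\ge1$, its entries satisfy
\[
 \frac1\beta\Big(\frac\xi2-1\Big)+\frac4{6\xi+1}
 \ge\frac1\beta\Big(\frac\xi2-1+\frac4{6\xi+1}\Big)
 =\frac{6\xi^2-11\xi+6}{2\beta(6\xi+1)}>0 .
\]
Hence $F_V(t)\succeq0$.
\end{proof}

\begin{corollary}[{\bf Condition number estimate for $\cB_{\tt mbd}^{-1}\hA$}]
Let $C=K$, assume \eqref{eq:span}, and take $L$ from Lemma~\ref{lem:mesh}. Under {\rm(M)},
$\kappa(\cB_{\tt mbd}^{-1}\hA)\le6$. On a shape regular mesh, with either mass matrix,
\[
 \kappa(\cB_{\tt mbd}^{-1}\hA)\le\max\{6\gamma(d,\varrho),\ 4(d+2)\}.
\]
These bounds do not depend on the mesh size, $\eta$, $Z$, the subspaces $W_i$ or the number of
phases.
\end{corollary}

\begin{proof}
Theorem~\ref{th:multi} gives $\kappa\le\max\{6\gamma,4\beta/\mu\}$. Put $\beta=1$ and apply
Lemma~\ref{lem:mesh}.
\end{proof}

\section{Conclusion}

The norms that are uniform for the untruncated Cahn-Hilliard system lose their inf-sup constant on
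thin inactive sets. Weighting the mass matrices repairs this for every nonempty inactive set. Under
assumption (M) the condition number is at most $2$, which is optimal among SPD block diagonal
preconditioners whose first block has the finite element sparsity pattern. A matrix valued weight
gives uniform bounds for nonsingular systems with any number of phases on shape regular meshes,
with either mass matrix. We do not claim that the constants for the Schur complement and
multicomponent preconditioners are sharp. The analysis concerns the linear systems of the
semi-implicit scheme and takes the elliptic solves as given; we have not carried out numerical
experiments.

\begin{thebibliography}{99}

\bibitem{BE91} J.~F. Blowey and C.~M. Elliott. The Cahn-Hilliard gradient theory for phase
separation with non-smooth free energy. Part I: Mathematical analysis. \emph{European J. Appl.
Math.}, 2:233--280, 1991.

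\bibitem{BE92} J.~F. Blowey and C.~M. Elliott. The Cahn-Hilliard gradient theory for phase
separation with non-smooth free energy. Part II: Numerical analysis. \emph{European J. Appl.
Math.}, 3:147--179, 1992.

\bibitem{BS15} J.~Bosch and M.~Stoll. Preconditioning for vector-valued Cahn-Hilliard equations.
\emph{SIAM J. Sci. Comput.}, 37:S216--S243, 2015.

\bibitem{BSB14} J.~Bosch, M.~Stoll, and P.~Benner. Fast solution of Cahn-Hilliard variational
inequalities using implicit time discretization and finite elements. \emph{J. Comput. Phys.},
262:38--57, 2014.

\bibitem{FM12} M.~Filoche and S.~Mayboroda. Universal mechanism for Anderson and weak localization.
\emph{Proc. Natl. Acad. Sci. USA}, 109:14761--14766, 2012.

\bibitem{FMT21} M.~Filoche, S.~Mayboroda, and T.~Tao. The effective potential of an $M$-matrix.
\emph{J. Math. Phys.}, 62:041902, 2021.

\bibitem{GK09} C.~Gr\"aser and R.~Kornhuber. Nonsmooth Newton methods for set-valued saddle point
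problems. \emph{SIAM J. Numer. Anal.}, 47:1251--1273, 2009.

\bibitem{GKS15} C.~Gr\"aser, R.~Kornhuber, and U.~Sack. Nonsmooth Schur-Newton methods for
multicomponent Cahn-Hilliard systems. \emph{IMA J. Numer. Anal.}, 35:652--679, 2015.

\bibitem{GS06} C.~Greif and D.~Sch\"otzau. Preconditioners for saddle point linear systems with
highly singular $(1,1)$ blocks. \emph{Electron. Trans. Numer. Anal.}, 22:114--121, 2006.

\bibitem{HH26} N.~Haaf and R.~Herzog. Preconditioned latent variable proximal point method for
optimal control problems with control constraints. arXiv:2610.16678, 2026.

\bibitem{Kato72} T.~Kato. Schr\"odinger operators with singular potentials. \emph{Israel J. Math.},
13:135--148, 1972.

\bibitem{Kumar16} P.~Kumar. An optimal block diagonal preconditioner for heterogeneous saddle point
problems in phase separation. arXiv:1601.03230, 2016.

\bibitem{Kumar17} P.~Kumar. Preconditioners for saddle point problems on truncated domains in phase
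separation modelling. arXiv:1709.10339, 2017.

\bibitem{PKV23} W.~Pazner, T.~Kolev, and P.~Vassilevski. Matrix-free GPU-accelerated saddle-point
solvers for high-order problems in $H(\mathrm{div})$. arXiv:2304.12387, 2023.

\bibitem{PW12} J.~W. Pearson and A.~J. Wathen. A new approximation of the Schur complement in
preconditioners for PDE-constrained optimization. \emph{Numer. Linear Algebra Appl.}, 19:816--829,
2012.

\bibitem{PST15} M.~Porcelli, V.~Simoncini, and M.~Tani. Preconditioning of active-set Newton
methods for PDE-constrained optimal control problems. \emph{SIAM J. Sci. Comput.}, 37:S472--S502,
2015.

\bibitem{ST14} D.~A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and
solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix Anal. Appl.},
35:835--885, 2014.

\bibitem{Zul11} W.~Zulehner. Nonstandard norms and robust estimates for saddle point problems.
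\emph{SIAM J. Matrix Anal. Appl.}, 32:536--560, 2011.

\end{thebibliography}

\end{document}
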